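\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Imm}{Im}
\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\LARGE\bf Strictly abnormal minimizers\\ in step 2 sub-Finsler problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study left-invariant time-optimal problems on step 2 Carnot groups whose control set is a convex body with the origin in its interior. It has been asserted, on the ground of the Goh condition, that all optimal controls in such problems are normal.

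For free groups we show that this is true in rank at most 3 and false in every rank at least 4. There are counterexamples with a strictly convex norm whose dual norm is $C^\infty$ outside the origin, and counterexamples with a polyhedral norm.

We find all step 2 groups that admit a counterexample, and the least dimension of the subdifferentials of the norm that it requires. We also prove that every optimal control is normal locally in time.
\end{abstract}

\section{Introduction}

We study left-invariant time-optimal problems on step 2 Carnot groups with a convex control set, including sub-Finsler problems. Our aim is to decide when normal extremals account for all optimal trajectories.

Yu.~Sachkov \cite{sachkov} proved that in rank 3, for a strictly convex control set, normal extremal controls are constant or periodic. Abnormal extremals are set aside there in every rank, on the ground that the Goh condition makes each optimal trajectory normal \cite[Sec.~4]{sachkov}. The same assertion is made in \cite[Sec.~5]{sachkov2} and, for arbitrary norms, in \cite[Prop.~3.1]{hakavuori}. However, the classical proof of the Goh condition differentiates the norm, and strict convexity gives differentiability only of the dual norm.

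We show that rank 3 is the exact limit of this reduction. On each free step 2 group of rank $k\ge4$ we construct a strictly convex norm, with a smooth Hamiltonian, for which the lift of a half circle is the unique minimizer between its endpoints and is not normal (Th.~\ref{th:smooth}). Strictly abnormal minimizers also occur for polyhedral norms (Th.~\ref{th:poly}).

The construction is sharp in three respects (Th.~\ref{th:normal}, Cor.~\ref{cor:class}). It works on every step 2 group on which some control set has a strictly abnormal minimizer. The subdifferentials of the strictly convex norm have the least possible dimension. Finally, no counterexample can be local: every optimal control is normal near each instant. The periodicity results of \cite{sachkov,sachkov2} and the theorem of \cite{hakavuori} on infinite geodesics are not affected, see Sec.~\ref{sec:final}.

\section{Problem statement}

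Let $L=V\oplus L^{(2)}$ be a step 2 Carnot algebra with $k$ generators:
$$
\dim V=k,\qquad [V,V]=L^{(2)}\ne0,\qquad [L,L^{(2)}]=0 .
$$
Let $G$ be the corresponding simply connected group, with exponential coordinates $q=(x,z)\in V\oplus L^{(2)}$. By a \emph{control set} we mean a compact convex set $U\subset V$ with the origin in its interior. The problem is
\begin{align}
&\dot x=u,\qquad \dot z=\tfrac12[x,u],\qquad u\in U,\label{p1}\\
&q(0)=\id,\qquad q(T)=q_1\ne\id,\label{p2}\\
&T\to\min.\label{p3}
\end{align}
It has a solution for every $q_1$ by the theorems of Rashevsky--Chow and Filippov \cite{notes}.

We identify $V$ with $V^*$ by a scalar product. Let $N$ be the Minkowski functional of $U$ and $H$ its support function. If $U=-U$, these are a norm and its dual. The minimal time equals the minimal length $\int N(u)\,dt$ over all bounded $V$-valued controls steering $\id$ to $q_1$, and an optimal control satisfies $N(u)=1$ a.e.

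In sub-Riemannian geometry, strictly abnormal minimizers were discovered by R.~Montgomery \cite{mont}, and in Carnot groups by C.~Gol\'e and R.~Karidi \cite{gole}. In step 2 they are excluded by the Goh condition \cite{notes,ABB}; see \cite{ledonne} for a direct proof in free groups. H.~Frankowska and D.~Tonon \cite{FT} obtained Goh conditions for controls on the boundary of a polytope or of a $C^2$ set, on subspaces tangent to this set. The closest example known to us is due to E.~Breuillard and E.~Le~Donne \cite{BLD}. For the $\ell^1$ norm on the product of $\R$ and the Heisenberg group, the distance is not Lipschitz at the end of an abnormal line. That line, however, is also normal.

\section{Kernels of the Poisson bivector}

A covector $\omega\in\Omega=(L^{(2)})^*$ defines a skew form $\omega(a,b)=\omega([a,b])$ on $V$, and is determined by it. The matrix of this form is the matrix $M$ of \cite{sachkov}, whose kernel gives the linear Casimirs. What matters for us is whether the kernel is abelian. Put
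$$
\rho(L)=\min\{\rank\omega \mid 0\ne\omega\in\Omega,\ [\ker\omega,\ker\omega]\ne0\},
$$
with $\rho(L)=\infty$ if there is no such $\omega$. Clearly $\rho(L)\ge2$.

\begin{lemma}\label{lem:coord}
Let $\rho(L)=2d<\infty$. There are $\sigma,\omega\in\Omega$, a scalar product on $V$, and an orthogonal decomposition
$$
V=W\oplus Z\oplus R,\qquad W=\CC,\quad Z=\CC^d,
$$
such that:
\begin{enumerate}
\item $\ker\omega=W\oplus R$, and $\omega(v,v')=\Imm\sum_j\bar v_jv'_j$ on $Z$,
\item $\sigma(w,w')=\Imm \bar ww'$ on $W$, $\sigma(W,Z\oplus R)=0$, and $|\sigma(a,b)|\le|a||b|$ on $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\omega$ realizing $\rho(L)$, a plane $W\subset\ker\omega$ with $[W,W]\ne0$, and $\sigma$ not vanishing on $W$. Let $Y$ be the $\sigma$-orthogonal complement of $W$, let $R=Y\cap\ker\omega$, and let $Z$ be a complement of $R$ in $Y$. Choose symplectic bases of $(W,\sigma)$ and $(Z,\omega)$, and any basis of $R$. Declare their union orthonormal. The bound on $\sigma$ holds after multiplying $\omega$ and the scalar product on $Y$ by the same large constant.
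\end{proof}

\section{Pontryagin maximum principle}

For problem \eqref{p1}--\eqref{p3}, the adjoint system and the maximality condition \cite{notes} are
$$
\dot h=\omega(u,\cdot),\qquad \dot\omega=0,\qquad \la h,u\ra=H(h),
$$
where $(h,\omega)\in V\times\Omega$ is nonzero. Thus $h$ belongs to the finite-dimensional space
$$
\cA=\{t\mapsto h^0+\omega(x(t),\cdot)\mid h^0\in V,\ \omega\in\Omega\}.
$$
The value $H(h)$ is constant. It is $0$ in the abnormal case, and is scaled to $1$ in the normal case. For $a\in\partial U$ the subdifferential of $N$ is
$$
\partial N(a)=\{h\mid H(h)=\la h,a\ra=1\}.
$$
So a control with $N(u)=1$ is \emph{normal} on an interval exactly when
\begin{equation}\label{normal}
\text{there is } h\in\cA \text{ with } h(t)\in\partial N(u(t)) \text{ a.e. on this interval.}
\end{equation}
An optimal control that is not normal on $[0,T]$ is called \emph{strictly abnormal}.

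We measure the corners of $U$ by the number
$$
\kappa(U)=\max_{a\in\partial U}\dim\partial N(a).
$$
It is the largest dimension of a proper face of the polar set $U^\circ$, and it vanishes if and only if $\partial U$ is $C^1$.

\section{Normality of optimal controls}\label{sec:normal}

In this section $L$ and $U$ are arbitrary, and $u$ is an optimal control on $[0,T]$. For $\xi\in L^\infty=L^\infty([0,T],V)$ put
$$
y_\xi(t)=\int_0^t\xi,\qquad Q(\xi)=\frac12\int_0^T[y_\xi,\xi],\qquad J(\xi)=\int_0^TN'(u;\xi),
$$
where $N'(a;b)=\max\{\la h,b\ra\mid h\in\partial N(a)\}$ is the directional derivative. The functional $J$ is sublinear, and $|J(\xi)|\le C\|\xi\|_1$. The quadratic map $Q$ is uniformly continuous on bounded subsets of $L^1$, and integration by parts gives
\begin{equation}\label{polar}
Q(\xi+\eta)=Q(\xi)+Q(\eta)+\int[y_\xi,\eta]-\tfrac12[y_\xi(T),y_\eta(T)].
\end{equation}
The annihilator of $\cA$ is
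$$
\cK=\Big\{\xi\in L^\infty\ \Big|\ \int\xi=0,\ \int[x,\xi]=0\Big\}.
$$
Let $\cF$ be the set of measurable selections $f(t)\in\partial N(u(t))$.

\begin{lemma}\label{lem:HB}
If $J\ge0$ on a linear subspace $\cE\subset L^\infty$, then for all $\theta\in L^\infty$
$$
\inf_{\zeta\in\cE}J(\theta+\zeta)=\max\Big\{\int\la f,\theta\ra\ \Big|\ f\in\cF,\ f\perp\cE\Big\}.
$$
In particular, if $J(\xi)\ge0$ for all $\xi\in\cK$ vanishing outside an interval $I$, then $u$ is normal on $I$.
\end{lemma}
\begin{proof}
The infimum is at least $-J(-\theta)$ and is sublinear in $\theta$. By the Hahn--Banach theorem it is the maximum of the linear functionals below it. These are the linear functionals that are below $J$ and vanish on $\cE$. A linear functional below $J$ is bounded in the $L^1$ norm, so it is given by some $f\in L^\infty$. Testing on step functions shows that it is below $J$ exactly when $f\in\cF$.

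For the last claim take $\cE=\{\xi\in\cK\mid\xi=0\text{ outside }I\}$. Since $\cA$ is finite-dimensional, $f\perp\cE$ means that $f|_I\in\cA|_I$. This is \eqref{normal}.
\end{proof}

Let $\xi\in\cK$ and $s>0$. By \eqref{polar}, the control $u+s\xi$ ends at $q_1+(0,s^2Q(\xi))$. Any central element $(0,z)$ is reached by a curve of length at most $C_0|z|^{1/2}$. Hence $T\le\int N(u+s\xi)+C_0s|Q(\xi)|^{1/2}$. Letting $s\to0$, we see that the inequality
\begin{equation}\label{B}
J(\xi)\ge-C_0\dist\big(Q(\xi),[B,V]\big)^{1/2}\qquad\text{for all }\xi\in\cK
\end{equation}
holds for $B=0$. Fix a subspace $B\subset V$ of maximal dimension for which \eqref{B} holds. Let $\cK_B$ consist of the $B$-valued elements of $\cK$. Then $J\ge0$ on $\cK_B$, and we put
$$
\widetilde J(\theta)=\inf_{\zeta\in\cK_B}J(\theta+\zeta)\le J(\theta).
$$

Call a sequence $\theta_n\in L^\infty$ \emph{concentrating} if it is bounded in $L^1$, $\int\theta_n\to0$, and $\theta_n$ vanishes outside an interval $I_n\subset[0,T]$ with $0<|I_n|\to0$. Then $\int\varphi\,\theta_n\to0$ for every continuous function $\varphi$. The next lemma uses fast loops, as in the classical proof of the Goh condition \cite{notes}. We make the loops long and thin.

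\begin{lemma}\label{lem:thin}
Let $\theta_n$ be concentrating, with $Q(\theta_n)\to0$ and $\limsup\widetilde J(\theta_n)\le0$. If $y_{\theta_n}(s_n)\to b$ for some $s_n\in I_n$, then $b\in B$.
\end{lemma}
\begin{proof}
Fix $\xi\in\cK$, $b'\in V$ and $\lambda>0$. Choose bounded probability densities $\varphi_n,\psi_n$ on $I_n$, supported near $s_n$ and near the left end of $I_n$ respectively, so that $\int(\varphi_n-\psi_n)y_{\theta_n}\to b$. The sequence
$$
\eta_n=\lambda\theta_n+\lambda^{-1}(\varphi_n-\psi_n)b'
$$
is concentrating. By \eqref{polar}, $Q(\eta_n)\to[b,b']$ and $Q(\xi+\eta_n)\to Q(\xi)+[b,b']$.

The finitely many linear functionals defining $\cK$ tend to zero on $\xi+\eta_n$. So there are $\xi_n\in\cK$ with $\|\xi_n-\xi-\eta_n\|_1\to0$. Choose $\zeta_n\in\cK_B$ with $\limsup J(\theta_n+\zeta_n)\le0$. Then
$$
\limsup J(\xi_n+\lambda\zeta_n)\le J(\xi)+2C|b'|/\lambda,\qquad Q(\xi_n+\lambda\zeta_n)-Q(\xi_n)\in[B,V].
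$$
Apply \eqref{B} to $\xi_n+\lambda\zeta_n$, let $n\to\infty$, and then let $\lambda\to\infty$:
$$
J(\xi)\ge-C_0\dist\big(Q(\xi)+[b,b'],[B,V]\big)^{1/2}.
$$
Since $b'$ is arbitrary, $B+\R b$ satisfies \eqref{B}. By maximality, $b\in B$.
\end{proof}

A point $a$ is an \emph{essential value} of $u$ if $u^{-1}(O)$ has positive measure for each neighbourhood $O$ of $a$.

\begin{theorem}\label{th:normal}
Let $L$ be a step 2 Carnot algebra, $U$ any control set, and $u$ an optimal control on $[0,T]$.
\begin{enumerate}
\item If $u$ is strictly abnormal, then $\dim\partial N(a)\ge\rho(L)$ for every essential value $a$ of $u$. In particular, $\rho(L)\le\kappa(U)$.
\item Every $t_0\in[0,T]$ has a neighbourhood in $[0,T]$ on which $u$ is normal.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $[B,V]=L^{(2)}$, then $u$ is normal by \eqref{B} and Lemma~\ref{lem:HB}. So there is $0\ne\omega\in\Omega$ with $B\subset\ker\omega$.

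Let $a$ be an essential value, and let $\Lambda(a)$ be the space of vectors $b$ such that $\la\cdot,b\ra$ is constant on $\partial N(a)$. It contains $a$ and has codimension $\dim\partial N(a)$. In some interval of length at most $1/n$ choose sets $S_n,S_n'$ of positive measure on which $|u-a|<1/n$, with $S_n$ to the left of $S_n'$. For $b\in\Lambda(a)$ put
$$
\theta_n=\big(\mathbf 1_{S_n}/|S_n|-\mathbf 1_{S'_n}/|S'_n|\big)\,b.
$$
Then $Q(\theta_n)=0$, and $y_{\theta_n}$ takes the value $b$. Since $N'(\cdot\,;\pm b)$ is upper semicontinuous,
$$
\limsup J(\theta_n)\le N'(a;b)+N'(a;-b)=0.
$$
By Lemma~\ref{lem:thin}, $\Lambda(a)\subset B\subset\ker\omega$. Hence $\rank\omega\le\dim\partial N(a)$. Also $u(t)\in\ker\omega$ a.e., because $u(t)$ is an essential value for a.e.\ $t$.

It remains to see that $\ker\omega$ is not abelian. If it were, then $z\equiv0$, and comparison with a straight line would give $T\le N(x(T))$. For $h^0\in\partial N(x(T))$ we would get $\int\la h^0,u\ra\ge T$, so $\la h^0,u\ra=1$ a.e. Then $h\equiv h^0$ would satisfy \eqref{normal}, a contradiction.

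\medskip
2. Suppose the claim fails at $t_0$. By Lemma~\ref{lem:HB} there are $\xi_n\in\cK$ vanishing for $|t-t_0|>1/n$, with $J(\xi_n)<0$. We build from them a sequence that contradicts Lemma~\ref{lem:thin}.

Let $\Pi$ be the orthogonal projection onto $B$, and $\alpha_n=\xi_n-\Pi\xi_n$. Since $J\ge0$ on $\cK_B$, we have $\alpha_n\ne0$. Normalize $\xi_n$ so that $\|\alpha_n\|_1=1$. Then $\alpha_n$ is concentrating.

\emph{Decomposition of $\widetilde J$.} We have $f\perp\cK_B$ if and only if $\Pi f\in\Pi\cA$. By Lemma~\ref{lem:HB}, the set $P=\Pi\cF\cap\Pi\cA$ is nonempty and
$$
\widetilde J(\theta)=\sup_{g\in P}J_g(\theta),\qquad J_g(\theta)=\sup\Big\{\int\la f,\theta\ra\ \Big|\ f\in\cF,\ \Pi f=g\Big\}.
$$
The set $P$ is convex, bounded and finite-dimensional. The function $J_g(\theta)$ is concave in $g$, sublinear in $\theta$, and $|J_g(\theta)|\le C\|\theta\|_1$. It is additive on functions supported on disjoint sets, since two selections with the same $g$ can be glued.

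Let $g=\Pi h\in P$ with $h\in\cA$, and let $f\in\cF$, $\Pi f=g$. Then $f-h$ takes values in $B^\perp$, so
$$
\int\la f-h,\alpha_n\ra=\int\la f-h,\xi_n\ra=\int\la f,\xi_n\ra\le J(\xi_n)<0.
$$
As $\int\la h,\alpha_n\ra\to0$, we obtain
\begin{equation}\label{Jg}
\limsup_{n\to\infty}J_g(\alpha_n)\le0\qquad\text{for each }g\in P.
\end{equation}

\emph{Splitting of $\alpha_n$.} We pass to subsequences without changing notation. Replace $\alpha_n$ by zero on a neighbourhood of $t_0$ so small that the change is $o(1)$ in $L^1$. The sequence remains concentrating, and \eqref{Jg} persists. We may now assume that $\alpha_n$ vanishes outside $\{\eps_{n+1}<|t-t_0|\le\eps_n\}$, where $\eps_n\downarrow0$, and that $\int_0^{t_0}\alpha_n\to b_0$.

If $b_0\ne0$, put $E_n=[0,t_0)$. If $b_0=0$, let $E_n$ be the set of times, on one side of $t_0$, at which one coordinate of $\alpha_n$ has a given sign. One of the $4k$ choices gives $|\int_{E_n}\alpha_n|\ge\|\alpha_n\|_1/(4k)$, and we may assume that it is the same for all $n$. Put
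$$
\alpha_n'=\mathbf 1_{E_n}\alpha_n,\qquad\alpha_n''=\alpha_n-\alpha_n'.
$$
In both cases we may assume that $\int\alpha'_n\to b$, where $0\ne b\in B^\perp$. The integrals of $\alpha_n'$ and $\alpha_n''$ over each side of $t_0$ then converge to multiples of $b$.

A bounded sequence of concave functions on a relatively open convex set has a locally uniformly convergent subsequence \cite[Th.~10.9]{rock}. So we may also assume that $J_g(\alpha_n')$ and $J_g(\alpha_n'')$ converge locally uniformly on the relative interior $\ri P$. By additivity and \eqref{Jg}, the sum of the two limits is nonpositive.

\emph{Averaging.} The sequence
$$
\theta_m=\frac1m\sum_{m<n\le2m}\alpha'_n+\frac1m\sum_{2m<n\le3m}\alpha''_n
$$
is concentrating. By sublinearity, $J_g(\theta_m)\le o(1)$ locally uniformly on $\ri P$. Fix $g^*\in\ri P$ and $0<s<1$. The points $(1-s)g+sg^*$, $g\in P$, lie in a compact subset of $\ri P$. So concavity gives
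$$
(1-s)J_g(\theta_m)\le o(1)+sC\|\theta_m\|_1
$$
uniformly on $P$. Since $s$ is arbitrary, $\limsup\widetilde J(\theta_m)\le0$.

For each $t$, the vector $m\,y_{\theta_m}(t)$ is a sum of at most $4m$ of the one-sided integrals above and at most one incomplete integral. Hence $\dist(y_{\theta_m}(t),\R b)\to0$ uniformly in $t$. Apply \eqref{polar} with $\xi$ and $\eta$ the components of $\theta_m$ orthogonal and parallel to $b$. This gives $Q(\theta_m)\to0$.

Finally, $y_{\theta_m}(t_0-\eps_{2m+1})\to b$ if the sets $E_n$ lie to the left of $t_0$, and $y_{\theta_m}(t_0+\eps_{2m+1})\to-b$ otherwise. Lemma~\ref{lem:thin} gives $b\in B$, which contradicts $0\ne b\in B^\perp$.
\end{proof}

\begin{corollary}
If $U$ is strictly convex, then all optimal controls are continuous. If moreover $H\in C^\infty(V\setminus\{0\})$, then they are $C^\infty$.
\end{corollary}
\begin{proof}
Near each instant, $u=\nabla H(h)$ and $\dot h=\omega(\nabla H(h),\cdot)$.
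\end{proof}

\section{Strictly abnormal controls in the case $\rho(L)<\infty$}

Let $\rho(L)=2d<\infty$. We use Lemma~\ref{lem:coord} and write $u=(w,v,r)\in W\oplus Z\oplus R$. Consider the half circle
$$
u_*(t)=(e^{it},0,0),\qquad x_*(t)=(i-ie^{it},0,0),\qquad t\in[0,\pi].
$$
From now on $q_1$ is the endpoint of its lift to $G$, and $Q$ is defined with $T=\pi$.

Suppose that $u_*+\xi$ also ends at $q_1$. By \eqref{polar}, $\int\xi=0$ and $\int[x_*,\xi]+Q(\xi)=0$. Applying $\omega$, we see that the $Z$-component $v$ of $\xi$ satisfies
\begin{equation}\label{area}
\int v=0,\qquad\omega(Q(v))=0.
\end{equation}
Now apply $\sigma$. We have $\sigma(x_*(t),\cdot)=\la u_*(t)-u_*(0),\cdot\ra$. If $\bar y$ is the mean value of $y_\xi$, Wirtinger's inequality gives $\|y_\xi-\bar y\|_2\le\frac12\|\xi\|_2$. Hence
\begin{equation}\label{wirt}
\int\la u_*,\xi\ra=-\frac12\int\sigma(y_\xi-\bar y,\xi)\ge-\frac14\|\xi\|_2^2.
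\end{equation}

The subdifferential of our norm along $u_*$ will be a moving ball in $Z$. It passes quickly through three positions that meet pairwise and have no common point, as in the standard example for Helly's theorem. This rules out \eqref{normal}. On the other hand, a loop in $Z$ that decreases the length to first order has to be close to a triangle, and the area condition in \eqref{area} forbids this.

Put $\delta=10^{-3}$ and $e_j=(e^{2\pi ij/3},0,\dots,0)\in Z$, $j=1,2,3$. Choose smooth functions $0\le\varphi_j\le1$ supported in three consecutive disjoint subintervals of $(1,1+\delta)$, with $\varphi_j(t_j)=1$ at some points $t_1<t_2<t_3$. Define a smooth curve $c:\R\to Z$ by
$$
c(t)=(1+\delta)\sum_{j=1}^3\varphi_j(t)e_j\quad\text{on }[0,\pi],\qquad c(t+\pi)=-c(t).
$$

\begin{lemma}\label{lem:triangle}
\begin{enumerate}
\item If $v\in L^\infty([0,\pi],Z)$ satisfies \eqref{area}, then
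$$\int\la c,v\ra\le(1-10^{-4})\|v\|_1.$$
\item There is no affine map $p:W\to Z$ with $|p(x_*(t))+c(t)|\le1$ for a.e.\ $t\in[0,\pi]$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Divide $[0,\pi]$ into consecutive intervals $I_j\supset\operatorname{supp}\varphi_j$. On $I_j$ put
$$
v^0=\max(\la e_j,v\ra,0)\,e_j,\qquad v^1=v-v^0.
$$
Then $v^0\perp v^1$ pointwise, and $\int\la c,v\ra\le(1+\delta)\|v^0\|_1$. We may assume that $\|v^0\|_1=1$. Let $a_j=\int_{I_j}|v^0|$ and $\mu=\|v^1\|_1$.

Suppose that $\mu\le1/20$. Since $\int v=0$,
$$
\tfrac32\,|a_2-\tfrac13|=|\la a_1e_1+a_2e_2+a_3e_3,e_2\ra|\le\mu,
$$
so $0.3\le a_2\le0.4$. Using $a_1a_3\le(1-a_2)^2/4$, we get
$$
2\omega(Q(v^0))=\frac{\sqrt3}2(a_1a_2+a_2a_3-a_1a_3)\ge\frac{\sqrt3}8(1-a_2)(5a_2-1)>0.06.
$$
But $2\omega(Q(v))=\iint_{s<t}\omega(v(s),v(t))\,ds\,dt$ differs from this number by at most $\mu+\mu^2/2<0.06$. This contradicts \eqref{area}.

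Thus $\mu>1/20$, and $\|v\|_1\ge\sqrt{1+\mu^2}>1.0012$ by Minkowski's inequality. It remains to note that $1+\delta<(1-10^{-4})\cdot1.0012$.

2. Suppose $p$ exists. By continuity the inequality holds for all $t$. Write $p(x_*(t))=\ell(t)=p_0+p_1\cos t+p_2\sin t$. As $c$ vanishes at $0,\pi/2,\pi$, we have $|p_0|,|p_1|\le1$ and $|p_2|\le2$, so $|\dot\ell|\le3$. At $t_j$ we get $\la\ell(t_j),e_j\ra\le-\delta$. Since $e_1+e_2+e_3=0$,
$$
3\delta\le\sum_{j=1}^3\la\ell(t_2)-\ell(t_j),e_j\ra\le3(t_3-t_1)<3\delta,
$$
a contradiction.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $L$ be a step 2 Carnot algebra with $\rho(L)<\infty$. There is a strictly convex control set $U=-U$, arbitrarily close to the unit ball of the scalar product of Lemma~\ref{lem:coord}, such that:
\begin{enumerate}
\item $\kappa(U)=\rho(L)$ and $H\in C^\infty(V\setminus\{0\})$,
\item $u_*$ is the unique optimal control from $\id$ to $q_1$,
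\item $u_*$ is strictly abnormal.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a smooth function $\psi$ equal to $0$ near $0$ and to $1$ near $1$, and put
$$
\Gamma(u)=\psi(|w|/|u|)\,|w|\,\la c(\arg w),v\ra,
$$
with $\Gamma=0$ for $w=0$. This function is even, homogeneous of degree 2, and smooth outside the origin. Take also a smooth function $\chi_0$ with $\chi_0=0$ on $[0,1]$, $\chi_0''>0$ on $(1,\infty)$ and $\chi_0'(2)>1$. Put $\chi(\tau)=\chi_0(|\tau|)$ for $\tau\in Z$, and define
\begin{gather*}
\Psi(u,\tau)=\tfrac12|u|^2+\eps\big(|u|\la\tau,v\ra-\chi(\tau)|u|^2-\Gamma(u)\big),\\
F(u)=\max_{|\tau|\le2}\Psi(u,\tau),\qquad U=\{F\le\tfrac12\}.
\end{gather*}
The coefficient of $\eps$ is $C^1$ in $u$, and its Hessian in $u$ is bounded for $u\ne0$, $|\tau|\le2$. So for small $\eps>0$ all the functions $\Psi(\cdot,\tau)-\frac13|\cdot|^2$ are convex, and so is $F-\frac13|\cdot|^2$. Moreover, $F$ is homogeneous of degree 2, and it is even because $\Psi(-u,-\tau)=\Psi(u,\tau)$. Thus $N=\sqrt{2F}$ is a strictly convex norm, $\partial N=\partial F$ on $\partial U$, and $U$ tends to the unit ball as $\eps\to0$.

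1. Let $u\ne0$. The function $\Psi$ is concave in $\tau$, and its maximizers are the solutions of $\Psi_\tau=0$, that is, of $\nabla\chi(\tau)=v/|u|$. If $v\ne0$, there is one solution, and $1<|\tau|<2$. If $v=0$, the solutions fill the ball $|\tau|\le1$, and $\Psi_u$ is an injective affine function of $\tau$ on this ball.

The subdifferential of $F$ is the convex hull of the gradients $\Psi_u$ at the maximizers. In both cases these gradients already form a convex set. So $h\in\partial F(u)$ if and only if
\begin{equation}\label{system}
\Psi_u(u,\tau)=h,\qquad\Psi_\tau(u,\tau)=0
\end{equation}
for some $|\tau|<2$. In particular $\kappa(U)=2d$, and
\begin{equation}\label{subdiff}
\partial F(u_*(t))=\big\{\big(e^{it},\ \eps(\tau-c(t)),\ 0\big)\ \big|\ |\tau|\le1\big\}.
\end{equation}

The Legendre transform of $F$ is $H^2/2$. Since $F$ is strongly convex, each $h\ne0$ lies in $\partial F(u)$ for exactly one $u=u(h)\ne0$, and $u(h)=\nabla(H^2/2)(h)$ \cite{rock}. At a solution of \eqref{system} we have $\Psi_{uu}>0$ and $\Psi_{\tau\tau}\le0$. If $v\ne0$, then $\Psi_{\tau\tau}<0$. If $v=0$, then $\Psi_{\tau u}$ is $\eps|u|$ times the projection onto $Z$, so it is surjective. In both cases
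$$
\Psi_{\tau\tau}-\Psi_{\tau u}\Psi_{uu}^{-1}\Psi_{u\tau}<0,
$$
so the Jacobian of \eqref{system} in $(u,\tau)$ is invertible. By the implicit function theorem $u(h)$ is $C^\infty$, and hence so is $H$.

2. Take an admissible control that reaches $q_1$ in time $T\le\pi$, and reparametrize its trajectory linearly by $[0,\pi]$. We get a control $u_*+\xi$ with $F(u_*+\xi)\le\frac12$. Let $v$ be the $Z$-component of $\xi$. By \eqref{subdiff} and the convexity of $F-\frac13|\cdot|^2$,
$$
F(u_*+\xi)\ge\tfrac12+\la u_*,\xi\ra+\eps\big(|v|-\la c,v\ra\big)+\tfrac13|\xi|^2.
$$
Integrate, and use \eqref{area}, \eqref{wirt} and item 1 of Lemma~\ref{lem:triangle}. This gives $0\ge(\frac13-\frac14)\|\xi\|_2^2$. So $\xi=0$, and $T=\pi$ because $N(u_*)=1$.

3. Suppose $h\in\cA$ satisfies \eqref{normal} on $[0,\pi]$. Its $Z$-component has the form $\eps p(x_*(t))$ with $p$ affine. By \eqref{subdiff}, $|p(x_*(t))+c(t)|\le1$ a.e. This contradicts item 2 of Lemma~\ref{lem:triangle}.
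\end{proof}

\section{Polyhedral control sets}

\begin{theorem}\label{th:poly}
Let $L$ be a step 2 Carnot algebra with $\rho(L)<\infty$. There is a polytope $U=-U$ for which every optimal control from $\id$ to $q_1$ is strictly abnormal.
\end{theorem}
\begin{proof}
Write $u=(w,\zeta)$, $\zeta=(v,r)$. For $n\ge3$ choose a polyhedral norm with $|\zeta|\le|\zeta|_n\le(1+1/n)|\zeta|$. With $s$ running over $\frac\pi n\mathbb Z$, put
\begin{gather*}
\nu_n(w)=\max_s\la e^{is},w\ra,\\
N_n(u)=\max\Big\{n|\zeta|_n,\ \ |\zeta|_n+\max_s\big(\la e^{is},w\ra-\la c(s),v\ra\big)\Big\}.
\end{gather*}
Then $N_n$ is a polyhedral norm, $N_n(w,0)=\nu_n(w)$, and $\cos\frac\pi{2n}\,|w|\le\nu_n(w)\le|w|$. Averaging the two entries with weights $3/n$ and $1-3/n$ gives
\begin{equation}\label{Nn}
N_n(u)\ge(1-3/n)\nu_n(w)+(3-\delta)|\zeta|.
\end{equation}
For each $n$ take any optimal trajectory for $N_n$ from $\id$ to $q_1$, and reparametrize it linearly by $[0,\pi]$. Let $u_n=(w_n,\zeta_n)$, $\zeta_n=(v_n,r_n)$, be its control. It suffices to show that $u_n$ is not normal for large $n$.

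\emph{Convergence.} The speed $N_n(u_n)$ is a positive constant. It is at most $1$, since $N_n(u_*)\le1$. By \eqref{Nn}, $\|u_n\|_\infty\le1+o(1)$. By \eqref{wirt}, $\|u_n\|_2^2\ge\pi+\frac12\|u_n-u_*\|_2^2$. Hence $u_n\to u_*$ in $L^2$.

\emph{A lower bound for the length.} Fix $\gamma>0$ such that $|c(s)-c(t)|\le10^{-5}$ whenever $|e^{is}-e^{it}|\le2\gamma$. Let $E_n$ be the set of $t$ at which $w_n=0$ or $\big|w_n/|w_n|-e^{it}\big|>\gamma$. Put
$$
m_n=\int_{E_n}|w_n|,\qquad l_n=\|\zeta_n\|_1,\qquad\mu_n=m_n+l_n^2.
$$
These numbers and $|E_n|$ tend to zero. Outside $E_n$, the value of $s$ that realizes $\nu_n(w_n)$ gives, for large $n$,
$$
N_n(u_n)\ge\nu_n(w_n)+(1-10^{-5})|\zeta_n|-\la c(t),v_n\ra.
$$
On $E_n$ the same inequality holds up to an error $3|w_n|/n$, by \eqref{Nn}. Since $v_n$ satisfies \eqref{area}, Lemma~\ref{lem:triangle} yields
\begin{equation}\label{lower}
\int N_n(u_n)\ge\int\nu_n(w_n)-\frac{3m_n}n+10^{-5}\,l_n.
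\end{equation}

\emph{A competitor in $W$.} We have $\int w_n=2i$ and
$$
\sigma(Q(w_n))+\sigma(Q(\zeta_n))=\sigma(Q(u_*))=\pi/2.
$$
Let $\hat w_n$ be $w_n$ replaced by zero on $E_n$. Then $\int\hat w_n=2i+O(\mu_n)$ and $\sigma(Q(\hat w_n))=\pi/2+O(\mu_n)$. So there is a real linear map $A_n=\mathrm{Id}+O(\mu_n)$ of $W$ with
$$
A_n\int\hat w_n=2i,\qquad\det A_n\cdot\sigma(Q(\hat w_n))=\pi/2.
$$
The control $\tilde w_n=A_n\hat w_n$ ends at $q_1$, because $\sigma$ is injective on the line $[W,W]$.

The difference $\eta_n=\tilde w_n-w_n$ satisfies $\int\eta_n=0$ and $\|\eta_n\|_1=O(\mu_n)$. Since $y_{w_n}\to x_*$ uniformly, \eqref{polar} gives
$$
\int\la e^{it},\eta_n\ra=\sigma(Q(\tilde w_n))-\sigma(Q(w_n))+o(\mu_n)=O(l_n^2)+o(\mu_n).
$$
Consider $D_n=\nu_n(\tilde w_n)-\nu_n(w_n)-\la e^{it},\eta_n\ra$. On $E_n$ we have $\tilde w_n=0$, so $D_n\le-(\gamma^2/2-o(1))|w_n|$. Outside $E_n$ we have $D_n\le\la e^{is}-e^{it},\eta_n\ra$, where $s=s_n(t)$ realizes $\nu_n(\tilde w_n(t))$. There $|\eta_n|=O(\mu_n)$ uniformly and $e^{is}-e^{it}\to0$ in measure, so this part contributes at most $o(\mu_n)$. Thus for large $n$
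\begin{equation}\label{upper}
\int\nu_n(\tilde w_n)\le\int\nu_n(w_n)-\frac{\gamma^2}4m_n+O(l_n^2).
\end{equation}
By \eqref{lower}, \eqref{upper} and the optimality of $u_n$,
$$
(\gamma^2/4-3/n)\,m_n+10^{-5}\,l_n\le O(l_n^2).
$$
Hence $l_n=0$, that is, $\zeta_n=0$, for large $n$.

\emph{Absence of a normal covector.} At a point $(w,0)$ with $w\ne0$, only the second entry of $N_n$ is active, and only for $s$ within $\pi/(2n)$ of $\arg w$. So the $Z$-component of each subgradient is within $1+o(1)$ of $-c(\arg w)$, uniformly in $w$. If infinitely many $u_n$ were normal, we would have affine maps $p_n:W\to Z$ with
$$
|p_n(y_{w_n}(t))+c(\arg w_n(t))|\le1+o(1)\qquad\text{for a.e. }t.
$$
The curves $y_{w_n}$ converge uniformly to a half circle, so the sequence $p_n$ is bounded. Along a subsequence, $p_n\to p$ and $w_n\to e^{it}$ a.e. The map $p$ contradicts item 2 of Lemma~\ref{lem:triangle}.
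\end{proof}

\section{Free-nilpotent and other step 2 groups}\label{sec:final}

Theorems \ref{th:normal} and \ref{th:smooth} combine into a classification.

\begin{corollary}\label{cor:class}
Let $L$ be a step 2 Carnot algebra and $m\ge0$ an integer. All optimal controls are normal for every control set with $\kappa(U)\le m$ if and only if $m<\rho(L)$. They are normal for every control set if and only if every nonzero $\omega\in\Omega$ has abelian kernel.
\end{corollary}

If $k\le3$, the kernel of a nonzero skew form has dimension at most 1, so $\rho(L)=\infty$. Thus the reduction to normal extremals in \cite{sachkov} is valid in rank 3, and the periodicity theorem proved there covers all optimal controls.

If $L$ is free with generators $X_1,\dots,X_k$, $k\ge4$, then $\rho(L)=2$. In Lemma~\ref{lem:coord} one can take $W=\operatorname{span}(X_1,X_2)$, $Z=\operatorname{span}(X_3,X_4)$ and the standard scalar product. So the reduction fails for strictly convex norms arbitrarily close to the Euclidean one.

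\begin{example}
Let $L$ be the direct sum of two Heisenberg algebras of dimension $2d+1$. A nonzero degenerate form in $\Omega$ has rank $2d$, and its kernel is the first layer of one summand. So $\rho(L)=2d$, and every positive even value of $\rho$ occurs.

For $d=1$ we get a strictly abnormal minimizer on a group of dimension $6$. This is the least possible dimension in step 2, since $\rho(L)<\infty$ requires $k\ge4$ and $\dim L^{(2)}\ge2$.
\end{example}

On any step 2 group, all optimal controls are normal if $\kappa(U)\le1$. This includes the following cases:
\begin{itemize}
\item $\partial U$ is $C^1$,
\item $U$ is the intersection of two control sets with $C^1$ boundaries,
\item $H$ is real analytic outside the origin, since then $\partial U^\circ$ contains no segment.
\end{itemize}
In particular, $C^\infty$ cannot be replaced by real analytic in Th.~\ref{th:smooth}.

Although Prop.~3.1 of \cite{hakavuori} fails as stated, it holds after restriction to a subgroup, a device used in \cite{ledonne}. Given a geodesic ray from $\id$, replace $V$ by the span $V_0$ of the points $x(t)$, $U$ by $U\cap V_0$, and $G$ by the subgroup generated by $V_0$. For large $T$ the points $x(t)$, $t\le T$, span $V_0$. Then there is no abnormal covector on $[0,T]$, and the normal covectors with $H=1$ form a nonempty compact set. These sets decrease with $T$, so one covector serves the whole ray. Hence the proof in \cite{hakavuori} that infinite geodesics of strictly convex norms are lines applies in this subgroup.

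By Th.~\ref{th:normal}, every optimal trajectory is a concatenation of finitely many normal arcs, and by Th.~\ref{th:smooth} one arc may not suffice. We do not know whether the number of arcs needed is bounded in terms of $k$ alone.

\begin{thebibliography}{99}

\bibitem{sachkov}
Yu.~L. Sachkov, Periodic controls in step 2 strictly convex sub-Finsler problems, \emph{Regul. Chaotic Dyn.} 25 (2020), 33--39; arXiv:1910.04740.

\bibitem{sachkov2}
Yu.~L. Sachkov, Co-adjoint orbits and time-optimal problems for two-step free-nilpotent Lie groups, arXiv:2002.07149.

\bibitem{hakavuori}
E. Hakavuori, Infinite geodesics and isometric embeddings in Carnot groups of step 2, \emph{SIAM J. Control Optim.} 58 (2020), 447--461. Numbering as in arXiv:1905.03214.

\bibitem{notes}
A.~A. Agrachev, Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{mont}
R. Montgomery, Abnormal minimizers, \emph{SIAM J. Control Optim.} 32 (1994), 1605--1620.

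\bibitem{gole}
C. Gol\'e, R. Karidi, A note on Carnot geodesics in nilpotent Lie groups, \emph{J. Dynam. Control Systems} 1 (1995), 535--549.

\bibitem{ABB}
A. Agrachev, D. Barilari, U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2019.

\bibitem{ledonne}
E. Le Donne, \emph{Metric Lie Groups. Carnot--Carath\'eodory Spaces from the Homogeneous Viewpoint}, arXiv:2410.07291.

\bibitem{FT}
H. Frankowska, D. Tonon, The Goh necessary optimality conditions for the Mayer problem with control constraints, \emph{Proc. 52nd IEEE Conference on Decision and Control}, 2013.

\bibitem{BLD}
E. Breuillard, E. Le Donne, On the rate of convergence to the asymptotic cone for nilpotent groups and subFinsler geometry, \emph{Proc. Natl. Acad. Sci. USA} 110 (2013), 19220--19226; arXiv:1204.1613.

\bibitem{rock}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

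\end{thebibliography}

\end{document}
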